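# The Complexity of Satisfiability for Fragments of Hybrid Logic: Shorter Proofs and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meier, Mundhenk, Schneider, Thomas, Weber and Weiss classified satisfiability for hybrid logics with $\Diamond$ and the binder $\downarrow$ according to the Boolean operators allowed, over arbitrary, transitive, total and equivalence frames. We give short direct proofs of their classification and correct one part of it.

For operators that are functionally complete together with the constant 1, one translation yields all lower bounds, and two short model constructions yield the NEXPTIME upper bounds. For negation alone, a walk with two pointers gives the logspace bound over total and equivalence frames. The logspace bound stated for arbitrary and transitive frames is false: over these classes, satisfiability is PSPACE-hard already for formulae built from $\Diamond,\Box,\downarrow,@$ and the constant 0.

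**Keywords:** hybrid logic, satisfiability, complexity, filtration, Post's lattice

## 1 Introduction

The binder $\downarrow$ lets a modal formula name the current state and recognise it later. This makes satisfiability undecidable [1,3]. Restricting the frames can help. The problem is NEXPTIME-complete over equivalence relations (ER frames) [14], and also over transitive frames as long as $@$ is absent [15].

Meier et al. [13] combined such restrictions with restrictions on the Boolean operators; see [2] for a survey of this line of work. Their central theorem [13, Thm. 3.20] says that satisfiability has the complexity of the full Boolean case whenever the operators, together with 1, generate all Boolean functions. Its proof rests on the theorems of [1,14,15] and two further reductions. Their other results concern weaker sets of operators.

Our aim is to prove this classification without importing any theorem about hybrid or modal logic. Table 1 lists the results. Its last two rows are the central theorem, at full strength.

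| Boolean operators $B$ | Frames $\mathfrak F$ and operators $O$ | Complexity | Result |
|---|---|---|---|
| $[B]\subseteq\mathsf R_1$ | any | trivial | 3.1 |
| $[B]\subseteq\mathsf I$ | easy | decided by the last symbol† | 3.2 |
| $[B]\subseteq\mathsf E$ or $[B]\subseteq\mathsf V$ | easy | in $\mathrm{AC}^0$† | 3.2 |
| $\mathsf S_{11}\subseteq[B]\subseteq\mathsf M$ | easy | $\mathrm{NC}^1$-complete | 3.2 |
| $0\in[B]$ | all or trans, with $\Box,@\in O$ | PSPACE-hard | 3.5 |
| $\mathsf N_2\subseteq[B]\subseteq\mathsf N$ | any, with $@\notin O$ | $\mathrm{AC}^0[2]$-complete† | 3.6 |
| $\mathsf N_2\subseteq[B]\subseteq\mathsf N$ | total or ER, with $@\in O$ | L-complete | 3.7 |
| $\mathsf N_2\subseteq[B]\subseteq\mathsf N$ | all or trans, with $@\in O$ | **PSPACE-hard** (corrected) | 3.8 |
| $[B\cup\{1\}]=\mathsf{BF}$ | all, total, or trans with $@\in O$ | coRE-complete | 3.12 |
| $[B\cup\{1\}]=\mathsf{BF}$ | ER, or trans with $@\notin O$ | NEXPTIME-complete | 3.12 |

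**Table 1.** Satisfiability for $\{\Diamond,\downarrow\}\subseteq O\subseteq\{\Diamond,\Box,\downarrow,@\}$. "Easy" means that $\mathfrak F$ is total or ER, or that $\Box\notin O$. Upper bounds marked † assume that connectives have no dummy arguments, as the proofs in [13] tacitly do.

One entry of the original classification cannot be proved. Membership in L is asserted in [13, Thm. 3.17] for the negation fragment over all four frame classes, and in [13, Thm. 3.13] for the disjunctive fragment over arbitrary frames. Since $\mathrm L\ne\mathrm{PSPACE}$, our Theorem 3.5 refutes the first assertion for arbitrary and transitive frames, and refutes the second.

The simplifications are the following.

* **All Boolean functions.** One interpretation of first-order logic replaces the separate hardness proofs and the reduction to total frames. The upper bound over transitive frames comes from a filtration. It needs none of the tree unravelling, subtree replacement and finite tree representations of [15]. All upper bounds apply directly to arbitrary connectives.
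* **Negation only.** A three-line loop replaces the variable renaming, nominal elimination, string rewriting and case analysis in the valid part of [13, Thm. 3.17].
* **Monotone functions.** One reduction replaces those of [13, Thms. 3.3, 3.6, 3.12]. It is longer than each of them, but gives PSPACE-hardness in all three cases and supplies the correction.

The arguments for Theorems 3.1, 3.2 and 3.6, and for the lower bound in Theorem 3.7, are essentially those of [13]. We include them for completeness. We do not reprove the two theorems on basic modal logic that [13] quotes from other papers (Thms. 3.4 and 3.11 there).

## 2 Preliminaries

**Boolean Functions and Clones.** For a finite set $B$ of Boolean functions, the clone $[B]$ consists of the functions definable from $B$ [16]. We write $\mathsf{BF}$ for the clone of all functions, $\mathsf M$ for the monotone ones, and $\mathsf R_1$ for those with $f(1,\dots,1)=1$. Further,

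$$\mathsf I=[0,1],\quad \mathsf E=[\wedge,0,1],\quad \mathsf V=[\vee,0,1],\quad \mathsf S_{11}=[x\wedge(y\vee z),0],\quad \mathsf N_2=[\neg],\quad \mathsf N=[\neg,0,1].$$

A *dummy argument* of a function is one on which its value does not depend.

**Hybrid Logic.** Atoms are propositions, nominals and state variables. The language $\mathcal{HL}(O,B)$ builds formulae from atoms with the connectives in $B$ and the operators in $O\subseteq\{\Diamond,\Box,\downarrow,@\}$.

A model $K$ consists of a frame $(W,R)$ and a labelling of states with propositions and nominals, each nominal labelling exactly one state. An assignment maps variables to states, and a variable is true exactly at its value. We say that $u$ *sees* $v$ if $uRv$. The modalities have their usual meaning. The formula ${\downarrow}x.\varphi$ evaluates $\varphi$ after assigning the current state to $x$. The formula $@_t\varphi$ evaluates $\varphi$ at the state named by the nominal or variable $t$.

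**Properties of Frames.** The classes all, trans, total and ER contain, respectively, all frames, the transitive frames, the frames in which every state has a successor, and the equivalence relations. The letter $\mathfrak F$ ranges over these four classes.

In a transitive frame, two states belong to the same *cluster* if they are equal or see each other. A state is *above* a cluster if it is seen from the cluster and lies outside it.

**The Satisfiability Problem.** The problem $\mathfrak F\text{-SAT}(O,B)$ asks whether a given $\mathcal{HL}(O,B)$-formula is true at some state, under some assignment, in a model with a frame in $\mathfrak F$.

**Complexity Theory.** Hardness for NEXPTIME and coRE refers to polynomial-time reductions. All other hardness refers to uniform constant-depth reductions, which are in particular computable in logarithmic space. Formulae may be padded with blanks between symbols.

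**Known results.** Besides the completeness theorem for first-order logic and the space hierarchy theorem, we use these standard complete problems.

**Theorem 2.1.**

1. Satisfiability of first-order sentences without equality or function symbols is coRE-complete for one binary predicate [4], and NEXPTIME-complete for unary predicates [12].
2. Truth of prenex quantified Boolean formulae with a matrix in disjunctive normal form is PSPACE-complete (see [10]).
3. Deciding which of two vertices comes first on a directed path, given by its set of edges, is L-complete [8].
4. Evaluating propositional $B$-formulae is in $\mathrm{NC}^1$, and is $\mathrm{NC}^1$-hard if $\mathsf S_{11}\subseteq[B]$ [6,17].

The following classical argument (cf. [11,16]) lets us change connectives with only linear growth.

**Lemma 2.2.** If $\neg\in[B\cup\{1\}]$, then $0$, $1$ and $\neg$ have definitions in $\mathcal{HL}(\{\downarrow\},B)$ that use each argument once. If $[B\cup\{1\}]=\mathsf{BF}$, so does $\wedge$.

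*Proof.* The constant 1 is ${\downarrow}z.z$, and 0 is a fixed $B$-term in 1. Some function in $B$ is not monotone. Fixing all but one of its arguments suitably gives $\neg$.

In the second case, some function in $B$ is not affine. In its polynomial over $\mathbb F_2$, choose a monomial of least degree among those of degree at least 2. Set the variables outside it to 0, and all but two of its variables to 1. The result has the form $(x\oplus a)(y\oplus b)\oplus c$. Negating arguments and value as needed gives $x\wedge y$. ∎

## 3 Results

We move upwards through Post's lattice: first the clones below $\mathsf R_1$, then the monotone clones, and finally those with negation. The proof of the central theorem, at the end of Section 3.3, depends only on Section 2.

### 3.1 When one state is enough

Let $\mathrm{val}(\varphi)$ be the Boolean value obtained by deleting all modal and hybrid operators from $\varphi$ and setting all atoms to 1. This is the truth value of $\varphi$ in the model with one reflexive state at which every atom holds. That model belongs to all four classes, so $\mathrm{val}(\varphi)=1$ implies satisfiability.

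**Theorem 3.1.** If $[B]\subseteq\mathsf R_1$, every $\mathcal{HL}(O,B)$-formula is satisfiable over $\mathfrak F$.

*Proof.* Every such formula has value 1. ∎

### 3.2 With and without dead ends: the monotone clones

#### The easy cases

**Theorem 3.2.** Let $[B]\subseteq\mathsf M$, and suppose that $\mathfrak F\in\{\text{total},\text{ER}\}$ or $\Box\notin O$. Then $\mathfrak F\text{-SAT}(O,B)$ is in $\mathrm{NC}^1$, and it is $\mathrm{NC}^1$-complete if $\mathsf S_{11}\subseteq[B]$. For connectives without dummy arguments, it is in $\mathrm{AC}^0$ if $[B]\subseteq\mathsf E$ or $[B]\subseteq\mathsf V$, and is decided by the last symbol if $[B]\subseteq\mathsf I$.

*Proof.* We show by induction that a satisfiable formula has value 1. For connectives, this follows from monotonicity. If a satisfiable formula begins with a modal or hybrid operator, its argument is satisfiable; for $\Box$ we use totality. Thus $\varphi$ is satisfiable iff $\mathrm{val}(\varphi)=1$.

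The $\mathrm{NC}^1$ bounds now follow from Theorem 2.1(4). For hardness, replace true variables by a proposition and false ones by a fixed $B$-formula for 0. For $\mathsf E$, the value is 1 iff 0 does not occur. For $\mathsf V$, it is 1 iff an atom or 1 occurs. For $\mathsf I$, it is 1 iff the last symbol is not 0. ∎

#### The hard cases

When dead ends are possible, operators can imitate connectives. If $\psi$ does not depend on the current state, then $@_x\Diamond\psi$ says "$x$ has a successor *and* $\psi$", while $@_x\Box\psi$ says "*if* $x$ has a successor, *then* $\psi$". We iterate this observation.

Write $\alpha\Rightarrow\beta$ for $\Diamond\alpha\wedge\Box(\alpha\to\beta)$. A *test* is a formula built from 1 with $\wedge$, $\Diamond$ and $\Rightarrow$. Abbreviate

$$\exists_d=@_{x_d}\Diamond{\downarrow}x_{d+1}.\qquad\qquad \forall_d=@_{x_d}\Box{\downarrow}x_{d+1}.$$

To each test $\alpha$ we assign strings of operators $\alpha^+_d$ and $\alpha^-_d$. Both are empty for $\alpha=1$. We put $(\beta\wedge\gamma)^\pm_d=\beta^\pm_d\gamma^\pm_d$ and

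$$\begin{aligned}
(\Diamond\beta)^+_d&=\exists_d\,\beta^+_{d+1}, &\qquad (\beta\Rightarrow\gamma)^+_d&=(\Diamond\beta)^+_d\ \forall_d\,\beta^-_{d+1}\gamma^+_{d+1},\\
(\Diamond\beta)^-_d&=\forall_d\,\beta^-_{d+1}, & (\beta\Rightarrow\gamma)^-_d&=(\Diamond\beta)^-_d\ \exists_d\,\beta^+_{d+1}\gamma^-_{d+1}.
\end{aligned}$$

**Lemma 3.3.** Suppose that, in each model, the truth of $\psi$ depends only on the values of $x_0,\dots,x_d$, and not on the current state. Then

$$\alpha^+_d\psi\equiv(@_{x_d}\alpha)\wedge\psi\qquad\text{and}\qquad\alpha^-_d\psi\equiv(@_{x_d}\alpha)\to\psi .$$

*Proof.* We use induction on $\alpha$. The right-hand sides again depend only on $x_0,\dots,x_d$, so the hypothesis can be applied repeatedly from right to left. This settles $1$ and $\wedge$.

Let $v$ range over the successors of $x_d$. For $\Diamond\beta$, the two formulae say $\exists v(\beta(v)\wedge\psi)$ and $\forall v(\beta(v)\to\psi)$. For $\beta\Rightarrow\gamma$, they say

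$$(\exists v\,\beta(v))\wedge\forall v\big(\beta(v)\to(\gamma(v)\wedge\psi)\big)\quad\text{and}\quad(\exists v\,\beta(v))\to\exists v\big(\beta(v)\wedge(\gamma(v)\to\psi)\big).$$

Since $\psi$ does not depend on $v$, substituting its two possible truth values gives the claim. ∎

Next we let tests play the part of propositions, in the spirit of [5,7,9]. Put

$$h_i=\Diamond^i1,\qquad e_i=(h_i\Rightarrow h_{i+1}),\qquad a_i=(e_{i+1}\Rightarrow e_i).$$

**Lemma 3.4.** Every partial order $(U,\preceq)$ with upward closed subsets $U_1,\dots,U_m$ extends to a transitive frame with the following properties. For $u\in U$ and all $\alpha,\beta$ built from $a_1,\dots,a_m$ with $\wedge,\Diamond,\Rightarrow$:

* $a_i$ holds at $u$ iff $u\in U_i$;
* $\Diamond\alpha$ holds at $u$;
* $\alpha\Rightarrow\beta$ holds at $u$ iff every $v\succeq u$ in $U$ that satisfies $\alpha$ satisfies $\beta$.

*Proof.* Add states $\omega$, $c_0,\dots,c_{m+1}$ and $z_1,\dots,z_m$. The state $\omega$ sees itself, $c_j$ sees the $c_k$ with $k<j$, and $z_j$ sees $\omega,c_0,\dots,c_j$. Each $u\in U$ sees all $v\succeq u$, the state $\omega$, all $c_j$, and those $z_i$ with $u\notin U_i$. This relation is transitive because the $U_i$ are upward closed.

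For $i\le m+1$, the formula $h_i\wedge\neg h_{i+1}$ holds exactly at $c_i$. Hence $e_i$ holds exactly at $\omega$ and at the $z_j$ with $j<i$. For $i\le m$, it follows that $e_{i+1}\wedge\neg e_i$ holds exactly at $z_i$. So $a_i$ fails at every $c_j$, and holds at any other state iff that state does not see $z_i$. This gives the first property.

By induction, every $\alpha$ as in the statement is false at all $c_j$ and true at $\omega$ and all $z_j$. The other two properties follow. ∎

We can now adapt the encoding of quantified Boolean formulae in intuitionistic logic [19,20].

**Theorem 3.5.** If $0\in[B]$ and $\mathfrak F\in\{\text{all},\text{trans}\}$, then $\mathfrak F\text{-SAT}(\{\Diamond,\Box,\downarrow,@\},B)$ is PSPACE-hard.

*Proof.* Let $\Phi=Q_1X_1\cdots Q_nX_n\,D$, where $n\geq1$ and $D$ is a disjunction of consistent conjunctions of literals. Rename $a_1,\dots,a_{3n+2}$ as $q$, $t_0,\dots,t_n$ and $y_{k,b}$, for $1\le k\le n$ and $b\in\{0,1\}$. Put $\ell_{k,b}=q\wedge y_{k,b}$, and write $\boxdot\alpha$ for $q\Rightarrow\alpha$. Let $\Gamma$ be the conjunction of the following tests.

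1. For each $k$, the test $\boxdot^k(\Diamond\ell_{k,0}\wedge\Diamond\ell_{k,1})$.
2. For each disjunct of $D$, the test $\boxdot(\lambda_1\Rightarrow(\lambda_2\Rightarrow\cdots(\lambda_n\Rightarrow t_n)\cdots))$. Here $\lambda_k=\ell_{k,b}$ if the disjunct requires $X_k=b$, and $\lambda_k=q$ if it omits $X_k$.
3. For each $k$, the tests $\boxdot^{k-1}(\alpha\Rightarrow t_{k-1})$. With $\alpha_b=(\ell_{k,b}\Rightarrow t_k)$, we take both $\alpha=\alpha_0$ and $\alpha=\alpha_1$ if $Q_k=\exists$, and $\alpha=\alpha_0\wedge\alpha_1$ if $Q_k=\forall$.

The reduction outputs
$$\varphi={\downarrow}x_0.\ \Gamma^+_0\ (\boxdot t_0)^-_0\ 0,$$
with a fixed $B$-formula for the final 0. By Lemma 3.3, $\varphi\equiv\Gamma\wedge\neg\boxdot t_0$.

The translation duplicates only left sides of $\Rightarrow$, and these are nested at most four deep. So $\varphi$ has polynomial length. It is written by boundedly many nested counting loops, in which $\Phi$ only selects among a constant number of blocks. After padding the blocks to equal length, this is a uniform constant-depth computation.

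Call a bit string $\sigma$ of length $k\le n$ *true* if $\Phi$ becomes true when its first $k$ quantifiers are removed and their variables are set to $\sigma$. Otherwise call it *false*.

*If $\Phi$ is true, then $\varphi$ has no model.* Let $\Gamma$ hold at a state $r$ of any model. A *path for* $\sigma$ is a path $r,w_0,\dots,w_k$ with $q$ true at $w_0$ and $\ell_{j,\sigma_j}$ true at $w_j$ for $j\geq1$. All $w_j$ satisfy $q$, so $\boxdot^{j+1}\beta$ at $r$ implies $\beta$ at $w_j$.

We show by downward induction that every path for a true string of length $k$ ends in a state satisfying $t_k$. For $k=n$, use (2). Now let $w$ end a path for a true string $\sigma$ of length $k-1$. If $\sigma b$ is true, all successors of $w$ that satisfy $\ell_{k,b}$ satisfy $t_k$, and there is such a successor by (1). So $\alpha_b$ holds at $w$. This applies to some $b$ if $Q_k=\exists$, and to both if $Q_k=\forall$. Hence (3) gives $t_{k-1}$ at $w$.

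The empty string is true, so every successor of $r$ satisfying $q$ satisfies $t_0$. There is such a successor by (1). Thus $\boxdot t_0$ holds at $r$.

*If $\Phi$ is false, then $\varphi$ has a transitive model.* Let $U$ be the set of false strings all of whose prefixes are false, ordered by extension. A member of length $k-1$ has both one-bit extensions in $U$ if $Q_k=\exists$, and at least one if $Q_k=\forall$. Apply Lemma 3.4 so that, within $U$, the test $q$ holds everywhere, $t_k$ holds at the strings longer than $k$, and $y_{k,b}$ holds at the strings whose $k$th bit is $b$.

A test that holds throughout $U$ still does so after prefixing $\boxdot$, so we may ignore these prefixes. The tests (1) hold by the lemma. A failure of (2) would give a chain $u_1\preceq\dots\preceq u_n$ in $U$ with $\lambda_k$ true at $u_k$. Then $u_n$ would satisfy the disjunct and be a true string, which is impossible.

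For (3), let $t_{k-1}$ fail at $v\in U$, and extend $v$ to some $\tau\in U$ of length $k-1$. Whenever $\tau b\in U$, this string witnesses that $\alpha_b$ fails at $v$. Hence each $\alpha$ in (3) fails at $v$, as required.

So $\Gamma$ holds at the empty string. The test $\boxdot t_0$ fails there, since the empty string sees itself and satisfies $q\wedge\neg t_0$. As PSPACE is closed under complement, the theorem follows. ∎

### 3.3 Clones with negation

#### Negation alone

Let $[B]\subseteq\mathsf N$. Dummy arguments, if there are any, can be deleted in logarithmic space. A formula is then a string of unary operators followed by an atom or constant. Moving negations inwards, which only requires computing parities, gives it the form $\pi\lambda$. Here $\pi$ is a string of modal and hybrid operators, and $\lambda$ is a literal or constant.

If $\lambda$ is 1, an atom or a negated proposition, one reflexive state satisfies the formula. Two cases remain: $\lambda=0$, and $\lambda=\neg t$ for a nominal or variable $t$.

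**Theorem 3.6.** The problem $\mathfrak F\text{-SAT}(\{\downarrow\},B)$ is $\mathrm{AC}^0[2]$-hard if $\neg\in[B]$. The problem $\mathfrak F\text{-SAT}(\{\Diamond,\Box,\downarrow\},B)$ is in $\mathrm{AC}^0[2]$ if $[B]\subseteq\mathsf N$ and there are no dummy arguments.

*Proof.* To reduce from parity, apply to ${\downarrow}x.x$ one negation for each 1 in the input, using Lemma 2.2.

For the upper bound, first let $\lambda=0$. By the proof of Theorem 3.2, satisfiability requires that $\mathfrak F\in\{\text{all},\text{trans}\}$ and that $\pi$ contains $\Box$. These conditions suffice: in a suitable finite strict linear order, the diamonds before the first box lead to the last state.

Now let $\lambda=\neg t$. If $t$ is not bound, two isolated reflexive states give a model. If no modality follows the last ${\downarrow}t$, there is no model. Otherwise the formula holds in $(\mathbb N,<)$, which is transitive and total. Over ER frames it then holds in a two-state cluster if the last modality is $\Diamond$. It is unsatisfiable over ER frames if that modality is $\Box$, because $t$ lies in the current class. All these conditions on $\pi\lambda$ are in $\mathrm{AC}^0$. ∎

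With $@$, we read the formula as a quantifier prefix whose variables form a forest.

**Theorem 3.7.** The problem $\mathfrak F\text{-SAT}(\{\Diamond,\downarrow,@\},B)$ is L-hard if $\neg\in[B]$. The problem $\mathfrak F\text{-SAT}(\{\Diamond,\Box,\downarrow,@\},B)$ is in L if $[B]\subseteq\mathsf N$ and $\mathfrak F\in\{\text{total},\text{ER}\}$.

*Proof.* For hardness, take a directed path with vertices $x_1,\dots,x_n$, among them $s$ and $t$. Let $\rho$ concatenate the strings $@_x{\downarrow}y.$ for all edges $(x,y)$ with $y\ne s$, and consider
$${\downarrow}x_1.\cdots{\downarrow}x_n.\Diamond{\downarrow}s.\ \rho^n\ @_t\neg s .$$
After $\rho^n$, the vertices before $s$ name the initial state, and all others name the chosen successor. So the formula is unsatisfiable unless $t$ comes before $s$. In that case it holds in a two-state cluster.

For the upper bound, $\pi0$ is unsatisfiable over total frames, so consider $\pi\neg t$. Introduce a *root* for the initial state and one for each nominal and variable. The other *nodes* are the occurrences $1,\dots,m$ of modalities, from left to right. Roots count as earlier than all other nodes.

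The node that supplies the current state at a position of $\pi$ is found by scanning leftwards. Skip binders, and stop at a modality. At $@_u$, jump to the nearest ${\downarrow}u$ on the left, or stop at the root $u$ if there is none. At the left end, stop at the initial root. This takes logarithmic space.

Let the *parent* $p(i)$ be the node found from just before modality $i$. Let $a$ and $b$ be the nodes found from the ends of $\pi$ and $\pi@_t$. Then the formula says
$$Q_1v_1\in R(v_{p(1)})\ \cdots\ Q_mv_m\in R(v_{p(m)}):\quad v_a\ne v_b,$$
where $R(v)$ is the set of successors of $v$, and $Q_i$ is $\exists$ for $\Diamond$ and $\forall$ for $\Box$. The values of the roots are chosen with the model. We view this as a game between players $\exists$ and $\forall$.

**ER frames.** If $a$ and $b$ descend from different roots, give each root its own isolated reflexive state. Otherwise $v_a$ and $v_b$ lie in one class, and whoever chooses later can make them equal or, in a two-state cluster, different. So the formula is then satisfiable iff $a\ne b$ and the later node is a diamond.

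**Total frames.** Repeat the following steps.

1. If $a=b$, reject. Otherwise rename the two nodes so that $a$ is the later one.
2. If $b$ is a root or $a$ is a diamond, accept.
3. Replace $(a,b)$ by $(p(a),p(b))$.

Suppose the loop accepts. Place the roots at the roots of disjoint trees in which every state has infinitely many children, and let $\exists$ always choose an unused state. Predecessors are unique, so equality of values for the first pair implies equality for the last. This is impossible if $b$ is a root, and also if $v_a$ was unused when chosen. Hence $\exists$ wins.

Suppose the loop rejects. The pairs of distinct nodes that it visited form two branches of equal length below a common node, and the later node of each pair is a box. In any total model, let $\forall$ copy at that box the value of its partner, and move arbitrarily elsewhere. By induction from the common node, the two parents have equal values, so copying is legal. Hence $\forall$ wins. ∎

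Over the other two classes there is no such algorithm.

**Corollary 3.8.** If $\neg\in[B]$ and $\mathfrak F\in\{\text{all},\text{trans}\}$, then $\mathfrak F\text{-SAT}(\{\Diamond,\downarrow,@\},B)$ is PSPACE-hard, and hence not in L.

*Proof.* In the formula of Theorem 3.5, replace $\Box$ by $\neg\Diamond\neg$ and apply Lemma 2.2. ∎

#### All Boolean functions

For the lower bounds, we evaluate a first-order sentence from a spy point [3]. The translation extends the one for monadic sentences in [15]. It needs no axioms about the frame, because every pointed model defines a first-order structure.

**Lemma 3.9.** Let $[B\cup\{1\}]=\mathsf{BF}$. With $\Diamond$ and $\downarrow$, satisfiability is NEXPTIME-hard over trans and ER, and coRE-hard over all and total. With $\Diamond$, $\downarrow$ and $@$, it is coRE-hard over trans.

*Proof.* By Lemma 2.2 we may use $\neg$, $\wedge$ and 1. Take a new variable $s$ and propositions $d,l,r$, and regard unary predicates $P$ as propositions. Let $J\psi$ stand for $\Diamond(s\wedge\psi)$, except in the proof of the last assertion, where it stands for $@_s\psi$. Define a translation that commutes with Boolean connectives by

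$$\begin{aligned}
(\exists x\,\theta)^*&=\Diamond(d\wedge{\downarrow}x.J\theta^*),\\
P(x)^*&=\Diamond(x\wedge P),\\
E(x,y)^*&=\Diamond\big(\Diamond(l\wedge\Diamond x)\wedge\Diamond(r\wedge\Diamond y)\big).
\end{aligned}$$

Let $s$ name a state $w$ of a model $K$. Define a possibly empty structure $A(K,w)$ as follows. Its elements are the successors of $w$ that satisfy $d\wedge J1$. An atomic formula is true of given elements iff its translation is true at $w$. By induction, the same equivalence holds for every formula.

We map a sentence $\theta$ to ${\downarrow}s.(\theta\wedge\exists x\,1)^*$. This formula holds at $w$ iff $A(K,w)$ is a nonempty model of $\theta$. By Theorem 2.1(1), it remains to realise each nonempty structure $A$ as $A(K,w)$ in the required frame class.

If $A$ is monadic, give it the universal relation, make $d$ true everywhere, and choose any $w$. This frame is ER, and hence transitive.

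If $A$ has one binary relation $E$, take as states a new point $w$, three states $a,a^l,a^r$ for each $a\in A$, and the pairs in $E$. Label $a,a^l,a^r$ with $d,l,r$, respectively. Let $w$ see all other states, let $(a,b)$ see $a^l,b^r,a,b$, and let $a^l$ and $a^r$ see $a$. This model is transitive and realises $A$ for $J=@_s$. Adding an edge from every $a\in A$ to $w$ gives a total model that realises $A$ for the other choice of $J$. In both models, the pairs are the only successors of $w$ that see a state labelled $l$, so $E(x,y)^*$ defines $E$. ∎

For the upper bounds, let $\varphi$ use any fixed finite set of connectives. Replace free variables by new nominals and $\Box$ by $\neg\Diamond\neg$, and let $n$ be the resulting length. We ignore symbols that do not occur in $\varphi$.

On a model with $2^{O(n)}$ states, we can evaluate $\varphi$ in time $2^{O(n^2)}$ by tabulating all subformulae, states and assignments. Call a cluster *small* if it has at most $(n+1)2^n$ states.

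**Lemma 3.10.** Every transitive model of $\varphi$ has an induced submodel that satisfies $\varphi$ and has only small clusters. Moreover, $\text{ER-SAT}(O,B)$ is in NEXPTIME for all $O$ and $B$.

*Proof.* In each cluster, keep $n+1$ states with each set of labels, or all of them if there are fewer. Do this so that a state satisfying $\varphi$ is kept. States labelled by nominals are kept automatically.

By induction, subformulae keep their truth values at kept states, under assignments of kept states. The only nontrivial case is a formula $\Diamond\psi$ whose witness $v$ was removed. Among the $n+1$ kept states with the same cluster and labels as $v$, some $v'$ is not the value of any variable of $\varphi$. Exchanging $v$ and $v'$ is an automorphism of the original model that fixes these values. So $v'$ satisfies $\psi$, and it has the same predecessors as $v$.

In an ER model, evaluation visits only the classes of the initial state and of the nominals. It therefore suffices to guess and check a model with at most $n+1$ small clusters. ∎

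Transitive models may need infinitely many clusters. We use the observation from [15] that, without $@$, a variable is false once evaluation has left its cluster. We combine it with transitive filtration and Segerberg's bulldozing [18], applied to whole clusters.

**Lemma 3.11.** The problem $\text{trans-SAT}(\{\Diamond,\Box,\downarrow\},B)$ is in NEXPTIME for every $B$.

*Proof.* We allow partial assignments, an unassigned variable being false everywhere. In this proof, "holds" refers to the empty assignment.

A *block* $b$ consists of a labelled small cluster $C_b$ and a set $S_b$ of subformulae of $\varphi$. Formulae are evaluated in $b$ as in $C_b$, except that $\Diamond\psi$ is also true whenever $\psi\in S_b$. Let $T_b$ be the set of subformulae that hold somewhere in $b$.

Suppose $C_b$ is a cluster of a transitive model $K$. Call $S_b$ *correct on* $\psi$ if it contains $\psi$ exactly when $\psi$ holds somewhere above $C_b$.

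> (∗) If $S_b$ is correct on all proper subformulae of $\psi$, then $b$ and $K$ agree on $\psi$ at all states of $C_b$, under all partial assignments into $C_b$.

This follows by induction on $\psi$. A witness for a diamond lies either in $C_b$ or above it. In the latter case evaluation never returns to $C_b$, so the assignment can be discarded.

Write $b\prec c$ if $T_c\cup S_c\subseteq S_b$. This relation is transitive. A *certificate* is a set of at most $4^n$ blocks such that

1. $\varphi\in T_b$ for some $b$;
2. $S_b=\bigcup_{c:\,b\prec c}T_c$ for every $b$;
3. each nominal $i$ of $\varphi$ labels exactly one state of exactly one block $b$, and $i\notin S_b$ for this block.

A certificate can be guessed and checked in exponential time. We show that one exists iff $\varphi$ has a transitive model.

*From a model to a certificate.* Take a model with small clusters. Turn each cluster into a block $b$ with the set $S_b$ that is correct on all subformulae. By (∗), $T_b$ consists of the subformulae that hold somewhere in that cluster of the model. Keep one block for each pair $(T_b,S_b)$ that occurs.

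Condition (1) is clear. For (2), the inclusion $\supseteq$ holds by definition of $\prec$. Conversely, each $\psi\in S_b$ holds in some cluster $C_c$ above $C_b$. Then $b\prec c$ by transitivity of the frame, and the kept representative of $c$ has the same two sets. For (3), only the block containing $i$ has $i\in T_b$. It is therefore kept, and $i$ holds nowhere above it.

*From a certificate to a model.* Take copies $(b,k)$ of $C_b$ for all $k\in\mathbb N$ if $b\prec b$, and only the copy $(b,0)$ otherwise. Put
$$(b,k)<(c,l)\quad\text{iff}\quad b\prec c\ \text{ and }\ (k<l\ \text{ or }\ c\not\prec b).$$
This relation is irreflexive. It is also transitive: if $(b,k)<(c,l)<(d,m)$, then $b\prec d$, and $d\prec b$ would imply $c\prec b$ and $d\prec c$, whence $k<l<m$.

Whenever $b\prec c$, every copy $(b,k)$ lies below a copy of $c$. Indeed, if $c\not\prec b$, any copy will do. Otherwise $c\prec c$, and we take $(c,k+1)$.

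Add all edges from lower copies to higher ones. This gives a transitive frame whose clusters are the copies. A block containing a nominal satisfies $b\not\prec b$ by (3), so each nominal labels exactly one state.

We show by induction on $\psi$ that $S_b$ is correct on $\psi$ at every copy of every block $b$. By the induction hypothesis and (∗), $\psi$ holds somewhere in a copy of $c$ iff $\psi\in T_c$. So $\psi$ holds above $(b,k)$ iff $\psi\in T_c$ for some $c$ with $b\prec c$. By (2), this means $\psi\in S_b$. Now (1) and (∗) show that $\varphi$ holds in the model. ∎

We obtain the central theorem of [13].

**Theorem 3.12.** Let $[B\cup\{1\}]=\mathsf{BF}$ and $\{\Diamond,\downarrow\}\subseteq O\subseteq\{\Diamond,\Box,\downarrow,@\}$.

1. $\text{all-SAT}(O,B)$ and $\text{total-SAT}(O,B)$ are coRE-complete.
2. $\text{trans-SAT}(O,B)$ is coRE-complete if $@\in O$.
3. $\text{trans-SAT}(O,B)$ is NEXPTIME-complete if $@\notin O$.
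4. $\text{ER-SAT}(O,B)$ is NEXPTIME-complete.

*Proof.* Lemma 3.9 gives the lower bounds, and Lemmas 3.10 and 3.11 give membership in NEXPTIME. The truth conditions of a hybrid formula and the four frame conditions are effectively expressible in first-order logic. Membership in coRE thus follows from the completeness theorem. ∎

## 4 Conclusions

We have derived the classification in Table 1 from four standard facts about first-order logic, Boolean formulae and paths. It confirms the results of [13], apart from the logspace upper bounds over arbitrary and transitive frames. These fail because dead ends allow a string of modal and hybrid operators to express conjunctions and implications.

For the fragments in Theorem 3.5 and Corollary 3.8 that are not covered by Theorem 3.12, we have proved only lower bounds. In particular, the exact complexity of the negation fragment with $@$ over arbitrary and transitive frames remains to be determined. We have also not settled the affine clones, or the monotone fragments with $\Box$ but without $@$ that were left open in [13].
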